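\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\test}{\mathrm{test}}

\title{Exact Data Valuation for Nearest Neighbor Algorithms\\ by Changing One Label}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $N$ training points share the credit for a $K$-nearest neighbor ($K$NN) prediction, the Shapley value of each point is an average over exponentially many subsets. \emph{Why, then, does one sort suffice to compute all the values exactly?} Jia et al.\ (2019) answered with a recursion, which they proved by counting subsets and evaluating a double sum of binomial coefficients.

We prove the recursion in a few lines without evaluating any sum. Give the $i$th nearest point the label of the $(i+1)$st. The two points then have equal values by symmetry, so their original difference is due entirely to the label that was changed. The effect of that label is the probability $\min\{K,i\}/i$ of being among the first $K$ in a random order of $i$ points. The proof covers all $N$ and $K$ and uses only the definition of the Shapley value. It also yields the recursions for $K$NN regression, for rank-dependent weights, and for classification with a paid analyst.
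\end{abstract}

\section{Introduction}

A market that sells models trained on pooled data needs a rule for paying the contributors. The Shapley value (SV) \cite{shapley} is the standard candidate, but its definition involves a model for every subset of the data. Jia et al.\ \cite{jia} discovered that this cost disappears for unweighted $K$NN. Number the training points by increasing distance to a test point, and let $a_i$ be $1$ if point $i$ has the test label and $0$ otherwise. Their main theorem gives the SV of the farthest point and shows that consecutive values satisfy
\[
s_i-s_{i+1}=\frac{a_i-a_{i+1}}{K}\cdot\frac{\min\{K,i\}}{i}.
\]
All $N$ values can therefore be found in $O(N\log N)$ time.

The right-hand side involves just two labels and does not depend on $N$. The original proof nevertheless counts subsets of the whole training set, and $N$ cancels only at the end. Our question is: \emph{can the recursion be read off from the two points that appear in it?} We show that it can. Table~\ref{tab} compares our argument with the earlier routes, which are described in Section~\ref{sec:baseline}.

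\begin{table}[ht]
\centering\small
\caption{Routes to the recursion. The second and third were developed for other utilities, and the entries describe their use for this one.}
\label{tab}
\medskip
\begin{tabular}{p{3.6cm}p{4.9cm}p{6.2cm}}
\toprule
\textbf{Route} & \textbf{First step} & \textbf{Remaining work}\\
\midrule
Counting \cite{jia,wj} & Write $s_i-s_{i+1}$ as a sum over subsets & Count by two sizes, exchange the sums, apply a binomial identity\\[2pt]
Join or replace \cite{lp} & Group the subsets by the neighbor that is displaced & Add up Shapley coefficients, count subsets, subtract consecutive values\\[2pt]
Thresholds \cite{lo,mil} & Expand the utility in a family of threshold games & Value each game, add up the layers, subtract consecutive values\\
\midrule
\textbf{This paper} & Change one label & Read off one probability\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contribution 1: A Short Proof for $K$NN Classifiers.}
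We prove Theorem~1 of \cite{jia} from the definition of the SV. The proof allows arbitrary real $a_i$ and includes the case $N<K$.

\paragraph{Contribution 2: Extensions.}
The same change of label gives the recursion of \cite{jia} for regression, so both halves of their exact $O(N\log N)$ result are covered. It also handles rank-dependent weights and their classification game with an analyst.

\paragraph{Relationship with Previous Work.}
The contribution is the proof. The recursion and the plan of comparing adjacent points belong to Jia et al., and the statement for $N<K$ is due to Wang and Jia \cite{wj}. Jia et al.\ also note, as a consequence of their formulas, that adjacent points with equal labels have equal values. We use this fact in the other direction: it is immediate from symmetry, and it nearly determines the formulas.

\medskip
Section~\ref{sec:prelim} gives the background and Section~\ref{sec:main} the proof. The extensions are stated in Section~\ref{sec:ext} and proved in Appendix~\ref{app}. Section~\ref{sec:disc} compares the arguments, and Section~\ref{sec:related} reviews related work. Theorem numbers in \cite{jia} refer to its arXiv version.

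\section{Preliminaries}\label{sec:prelim}

We recall the SV, verify the three properties that we need, and describe the earlier arguments.

\subsection{Data Valuation and the SV}

A game on the training points $I=\{1,\dots,N\}$ is a function $v:2^I\to\mathbb{R}$. Let the points arrive in a uniformly random order, and let $P_i$ be the set of points that arrive before $i$. The SV of $i$ is its expected marginal contribution,
\begin{equation}\label{eq:sv}
s_i(v)=\E\big[v(P_i\cup\{i\})-v(P_i)\big].
\end{equation}
This is the permutation form of the definition in \cite{jia}. It has the following standard properties.
\begin{enumerate}
\item[(i)] \textbf{Linearity.} The value $s_i(v)$ is linear in $v$, because expectation is linear.
\item[(ii)] \textbf{Null points.} Call $i$ \emph{null} if adding it to a set never changes $v$. Then $s_i(v)=0$ by \eqref{eq:sv}.
\item[(iii)] \textbf{Symmetry.} Call $i$ and $j$ \emph{interchangeable} if $v(S\cup\{i\})=v(S\cup\{j\})$ whenever $S$ contains neither. Then $s_i(v)=s_j(v)$, because exchanging the names $i$ and $j$ preserves both $v$ and the distribution of the order.
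\end{enumerate}

\subsection{The Baseline Arguments}\label{sec:baseline}

This subsection is for comparison only and is not used in our proofs.

Jia et al.\ first prove a lemma that expresses $s_i-s_j$ as a weighted sum over the subsets of $I\setminus\{i,j\}$. For $j=i+1$ they classify these subsets by their size and by their number of points nearer than $i$. They then reorder the resulting double sum and invoke the identity
\[
\sum_{k=0}^{n}\binom{u}{m}\binom{n}{k}\Big/\binom{u+n}{m+k}=\frac{u+n+1}{u+1}\qquad(0\le m\le u).
\]
A separate sum gives $s_N$. Wang and Jia \cite{wj} follow the same route for a modified utility.

Lyu and Peng \cite[Proposition~1]{lp} treat every utility that depends only on the $K$ nearest neighbors. They write the SV as two sums, according to whether a point joins the neighbors or replaces one of them. The recursion can be recovered by evaluating these sums and subtracting.

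The shortest earlier route that we know comes from outside data valuation. Extending the airport formula of Littlechild and Owen \cite{lo}, Mili\'cevi\'c \cite[Theorem~3.3]{mil} considers players holding numbers $t_1\ge\dots\ge t_N\ge t_{N+1}=0$, where a coalition is worth its $k$th largest number. He writes this game as an integral of threshold games and obtains the values $\sum_{j=\max\{i,k\}}^N(t_j-t_{j+1})/j$. His theorem is not stated for $K$NN, but the recursion can be deduced from it. One averages over $k\le K$, extends from decreasing sequences to arbitrary ones by linearity with the ranking held fixed, and subtracts consecutive values.

\section{Valuing Data for $K$NN Classifiers}\label{sec:main}

Fix $K\ge1$ and a test point $(x_\test,y_\test)$. Number the training points $(x_i,y_i)$ by increasing distance to $x_\test$, breaking ties by a fixed rule. Call $a_i=\one[y_i=y_\test]$ the \emph{score} of point $i$. The indicator that $i$ is one of the $K$ nearest points of a set $S$ is
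\[
e_i(S)=\one\big[\,i\in S\text{ and fewer than $K$ of the points }1,\dots,i-1\text{ lie in }S\,\big].
\]
The $K$NN utility of \cite{jia} is the total score of these nearest points divided by $K$:
\begin{equation}\label{eq:utility}
\nu(S)=\frac1K\sum_{j=1}^N a_j\,e_j(S).
\end{equation}

\begin{theorem}[{\cite[Theorem~1]{jia}, in the form of \cite{wj}}]\label{thm:main}
For all $N,K\ge1$ and all real scores $a_1,\dots,a_N$, the values $s_i=s_i(\nu)$ of the utility \eqref{eq:utility} satisfy
\begin{align}
s_N&=\frac{a_N}{\max\{K,N\}},\label{eq:last}\\
s_i&=s_{i+1}+\frac{a_i-a_{i+1}}{K}\cdot\frac{\min\{K,i\}}{i}\qquad(1\le i<N).\label{eq:rec}
\end{align}
\end{theorem}

For $N\ge K$, which is implicit in \cite{jia}, the starting value is $a_N/N$ as stated there. Sorting by distance and then running the recursion from $N$ down to $1$ takes $O(N\log N)$ time. The utility of a test set is the average of the utilities of its $N_\test$ points, so by linearity its values take $O(N_\test N\log N)$ time.

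The proof needs a single probability.

\begin{lemma}\label{lem}
For every $i$, we have $s_i(e_i)=\min\{K,i\}/i$.
\end{lemma}

\begin{proof}
The marginal contribution of $i$ to $e_i$ is $1$ if $i$ is among the first $K$ of the points $1,\dots,i$ to arrive, and $0$ otherwise. Its position among these $i$ points is uniform.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $i<N$. Change the score of point $i$ to $a_{i+1}$ and call the new utility $\nu'$. Only one term of \eqref{eq:utility} is affected, so
\begin{equation}\label{eq:split}
\nu=\nu'+\frac{a_i-a_{i+1}}{K}\,e_i .
\end{equation}
In $\nu'$ the points $i$ and $i+1$ are interchangeable: they have the same score, and they take the same rank when added to a set containing neither. Hence $s_i(\nu')=s_{i+1}(\nu')$. In $e_i$ the point $i+1$ is null. By linearity,
\[
s_i-s_{i+1}=\frac{a_i-a_{i+1}}{K}\,s_i(e_i),
\]
which is \eqref{eq:rec} by Lemma~\ref{lem}.

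For the last point, change its score to $0$ instead, so that $\nu=\nu'+(a_N/K)e_N$. Point $N$ is null in $\nu'$, since it scores nothing and displaces no one. Hence $s_N=(a_N/K)\,s_N(e_N)$, which is \eqref{eq:last}.
\end{proof}

\section{Extensions}\label{sec:ext}

We apply the same step to three other utilities. Throughout this section we set $a_{N+1}=y_{N+1}=s_{N+1}=0$, so that the case $i=N$ of each recursion gives its starting value.

\paragraph{Unweighted $K$NN Regression.}
For real labels, the utility of \cite{jia} is
\begin{equation}\label{eq:regutil}
\nu(S)=-\Big(\frac1K\sum_{j=1}^N y_j\,e_j(S)-y_\test\Big)^2 .
\end{equation}
In a random order of $m$ points, one given point, or two given points, lie among the first $K$ with respective probabilities
\[
p_m=\frac{\min\{K,m\}}{m},\qquad q_m=p_m\,\frac{\min\{K,m\}-1}{m-1}\quad(m\ge2).
\]
Put $q_1=0$.

\begin{theorem}[{cf.\ \cite[Theorem~6]{jia}}]\label{thm:reg}
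For $1\le i\le N$, the values of the utility \eqref{eq:regutil} satisfy
\[
s_i=s_{i+1}-\frac{y_i-y_{i+1}}{K^2}\Big[p_i\,(y_i+y_{i+1}-2Ky_\test)+q_i\sum_{l=1}^{i-1}y_l+\sum_{l=i+2}^{N}q_{l-1}\,y_l\Big].
\]
\end{theorem}

The two sums are a prefix sum and a suffix sum, so all values take $O(N)$ operations after sorting. Formula \eqref{eq:regutil} gives $\nu(\emptyset)=-y_\test^2$, whereas the starting value in \cite{jia} is computed with $\nu(\emptyset)=0$. That convention affects only the first arrival and lowers every value by $y_\test^2/N$. After this shift the two statements agree for $N\ge K$.

\paragraph{Rank-Weighted $K$NN.}
Let $\alpha_k(S)$ be the $k$th nearest point of $S$, and give rank $k$ a fixed real weight $w_k$.

\begin{theorem}\label{thm:rank}
For $1\le i\le N$, the values of $\nu(S)=\sum_{k=1}^{|S|}w_k\,a_{\alpha_k(S)}$ satisfy
\[
s_i=s_{i+1}+(a_i-a_{i+1})\,\frac{w_1+\dots+w_i}{i}.
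\]
\end{theorem}

Taking one weight equal to $1$ and the others $0$ recovers the formula of \cite{mil} quoted in Section~\ref{sec:baseline}. Conversely, that formula implies Theorem~\ref{thm:rank} by linearity.

\paragraph{Valuing Computation.}
The composite game of \cite{jia} has one more player, an analyst $C$, without whom the data earn nothing. Its utility is $\nu_c(S)=\one[C\in S]\,\nu(S\setminus\{C\})$, with $\nu$ as in \eqref{eq:utility}.

\begin{theorem}[{cf.\ \cite[Theorem~9]{jia}}]\label{thm:comp}
For $1\le i\le N$ and $k=\min\{K,i\}$, the values of the training points under $\nu_c$ satisfy
\[
s_i=s_{i+1}+\frac{a_i-a_{i+1}}{K}\cdot\frac{k(k+1)}{2i(i+1)}.
\]
The analyst receives $\nu(I)-\sum_{i=1}^Ns_i$.
\end{theorem}

\section{Discussion}\label{sec:disc}

\paragraph{Why the Counting Disappears.}
Grouping subsets by size brings in the points farther than $i+1$, and the binomial identity is then needed to remove them. In \eqref{eq:split} those points occur only in $\nu'$, whose values are never computed. The remaining game $e_i$ sees only the points $1,\dots,i$ and no labels. This explains why neither $N$ nor any third label appears in \eqref{eq:rec}.

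\paragraph{Comparison with Thresholds.}
The threshold route is the closest competitor, and it can be shortened for this problem. Summation by parts in \eqref{eq:utility}, together with a count of the neighbors lying in each prefix, gives
\[
K\nu(S)=\sum_{j=1}^N(a_j-a_{j+1})\min\big\{K,\,|S\cap\{1,\dots,j\}|\big\}.
\]
One then finds the values of these $N$ games and checks that all but one cancel in $s_i-s_{i+1}$. This is already much shorter than counting, but it still requires finding and proving a new representation of the whole utility. Our proof omits that step, since \eqref{eq:split} is the definition of $\nu$ with one coefficient changed.

\paragraph{Scope.}
The argument requires that adjacent points with equal labels be interchangeable. This can fail when weights depend on the distances themselves, or when one seller owns several points. We make no claim about those settings or about the approximation algorithms of \cite{jia}.

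\section{Related Work}\label{sec:related}

Exact $K$NN valuation has developed in several directions since \cite{jia}. Wang and Jia \cite{wj} change the normalization for small subsets. Wang, Mittal and Jia \cite{wmj} treat weighted hard-label classifiers, and Lyu and Peng \cite{lp} treat weighted regression. The last two works reach utilities that our argument does not. The probability in Lemma~\ref{lem} is also implicit in \cite{jia}: its complement $(i-K)/i$, for $i>K$, is obtained from a binomial sum in the proof of their Theorem~5, where it serves to bound the variance of a Monte Carlo estimator.

In cooperative game theory, computing a value by splitting a game into symmetric pieces goes back to Shapley \cite{shapley}. It underlies the airport formula \cite{lo} and its extension to order statistics \cite{mil}, whose proof also uses the uniform position of a player within a subset. Bhagat et al.\ \cite{bkmw} had earlier given a polynomial algorithm for the game that adds up the $k$ largest weights, and \cite{mil} derives a closed form for it.

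The principle that we apply to \eqref{eq:split}, that adding a game in which two players are interchangeable preserves the difference of their values, is the fairness axiom of van den Brink \cite{vdb}. Altering demands to make agents equal is likewise familiar from serial cost sharing \cite{ms}. To our knowledge, the derivation of the $K$NN recursions by changing one label has not appeared before.

\section{Conclusion}

The exact $K$NN recursion follows from two facts: adjacent points with the same label have the same value, and point $i$ is among the $K$ nearest on its arrival with probability $\min\{K,i\}/i$. Changing one label connects the two. For regression, the only further probability needed is the corresponding one for a pair of points.

\appendix

\section{Proofs for the Extensions}\label{app}

\subsection{Unweighted $K$NN Regression}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
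Append a point $N+1$, ranked last, with label $0$. It is null, so its value is $0$. The other values do not change, because deleting it from a uniform order leaves a uniform order.

Fix $i\le N$ and write $\Delta(v)=s_i(v)-s_{i+1}(v)$. Change the label of $i$ to $y_{i+1}$ and call the new utility $\nu'$. Factoring a difference of squares and using $e_i^2=e_i$ gives
\begin{equation}\label{eq:regsplit}
\nu=\nu'-\frac{y_i-y_{i+1}}{K^2}\Big[(y_i+y_{i+1}-2Ky_\test)\,e_i+2\sum_{l\ne i}y_l\,e_ie_l\Big].
\end{equation}
As in Section~\ref{sec:main}, $\Delta(\nu')=0$ and $\Delta(e_i)=p_i$.

To find $\Delta(e_ie_l)$, put $g_l(S)=(e_ie_l)(S\setminus\{i+1\})$. The game $e_ie_l-g_l$ vanishes unless $S$ contains both $i$ and $i+1$, so these points are interchangeable in it. Since $i+1$ is null in $g_l$, we get $\Delta(e_ie_l)=s_i(g_l)$. For $l=i+1$ this is $0$, because $g_{i+1}=0$.

For $l\notin\{i,i+1\}$, let $M=\{1,\dots,\max\{i,l\}\}\setminus\{i+1\}$. Then $g_l(S)=1$ exactly when $i,l\in S$ and $|S\cap M|\le K$. The marginal contribution of $i$ is therefore $1$ if both $i$ and $l$ are among the first $K$ points of $M$ to arrive and $l$ precedes $i$, and it is $0$ otherwise. Hence $s_i(g_l)=q_{|M|}/2$. Finally, $|M|=i$ for $l<i$ and $|M|=l-1$ for $l>i+1$. Applying $\Delta$ to \eqref{eq:regsplit} gives the theorem.
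\end{proof}

\subsection{Rank-Weighted $K$NN}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Let $f_i(S)=w_{|S\cap\{1,\dots,i\}|}$ if $i\in S$, and $f_i(S)=0$ otherwise, so that $\nu=\sum_ja_jf_j$. Changing the score of $i$ to $a_{i+1}$ gives $\nu=\nu'+(a_i-a_{i+1})f_i$. If $i<N$, then $i$ and $i+1$ are interchangeable in $\nu'$, and $i+1$ is null in $f_i$. If $i=N$, then $N$ is null in $\nu'$. In both cases $s_i-s_{i+1}=(a_i-a_{i+1})\,s_i(f_i)$. When $i$ is the $r$th of the points $1,\dots,i$ to arrive, it contributes $w_r$ to $f_i$. Since $r$ is uniform, $s_i(f_i)=(w_1+\dots+w_i)/i$.
\end{proof}

\subsection{Valuing Computation}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
For a game $v$ on $I$, put $v_c(S)=\one[C\in S]\,v(S\setminus\{C\})$. The map $v\mapsto v_c$ is linear and preserves null points and interchangeable pairs. The proof of Theorem~\ref{thm:main} thus applies with $s_i(e_i)$ replaced by $s_i((e_i)_c)$. This is the probability that $C$ precedes $i$ and that $i$ has position $r\le k$ among the points $1,\dots,i$. Given the order of those points, $C$ falls uniformly into one of $i+1$ gaps, of which $r$ precede $i$. The probability is therefore
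\[
\sum_{r=1}^{k}\frac1i\cdot\frac{r}{i+1}=\frac{k(k+1)}{2i(i+1)}.
\]
In every order the marginal contributions of all players telescope to $\nu(I)$, which gives the analyst's share.
\end{proof}

\end{document}
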